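# A Short Proof of Falk's Error Estimate for Elliptic Control Problems with Variable Bounds

Claude

*Autonomous unpublished manuscript*

A short proof is given of Falk's order of convergence estimate for the piecewise constant approximation of a linear-quadratic elliptic control problem whose control lies between two $H^1$ functions. The discrete solution is compared with one explicit control, obtained by averaging the three arguments of the projection formula. No differentiability of the optimal control and no estimate in a negative norm is used.

## 1. INTRODUCTION

Falk [5] considered the distributed control of an elliptic Dirichlet problem under the constraint $\xi_0\le v\le\xi_1$, with $\xi_0,\xi_1\in H^1\cap L^\infty$. He replaced the controls by piecewise constants on cells of size $k$, the bounds by their cell averages, and the control equation by a method with $L^2$ error $O(h^\gamma)$. His main result [5, Theorem 2] bounds the squared $L^2$ errors of the control and the state by $C(k^2+h^\gamma)$. We give a short proof of this theorem. For a linear method it yields $C(k^2+h^{2\gamma})$, and it does not require the bounds to lie in $L^\infty$.

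The difficulty is that a discrete admissible control need not be admissible for the original problem. Falk proves that the optimal control $u$ lies in $H^1$, lifts the discrete solution to an admissible control with the same averages, and estimates two differences in $H^{-1}$. More recent treatments of variable bounds split the Lagrange multiplier into its positive and negative parts, establish their Sobolev regularity, and use complementarity; see [3] and [7, Sections 2.3–2.6]. Even for constant bounds, the usual argument compares the discrete solution with the cell average of $u$ and needs the regularity of $u$ (cf. [2, Section 6]).

We omit all these steps. The control $u$ is the median of $\xi_0$, $\xi_1$ and a multiple of the adjoint state. Instead of averaging this median, we take the median of the three averages. The resulting control satisfies a variational inequality on the discrete set exactly. It is within $O(k)$ of $u$ because the median is a Lipschitz function of its three arguments.

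Several ingredients are borrowed. The variational inequality and the projection formula are in Lions [8], and the discrete projection formula for constant bounds is standard [2, Remark 3.5]. Comparison controls satisfying a discrete variational inequality were used by Arada, Casas and Tröltzsch [1] and by Meyer and Rösch [9]. The latter is the closest precedent: it treats constant bounds and uses the values of $u$ at the centroids of the cells. The calculation in Section 3 is of the kind used by Hinze [6], and the better power of $h$ is familiar from such calculations. Our contribution is the choice of comparison control for variable bounds, and the short proof that results.

Section 2 formulates the problem in a Hilbert space, and Section 3 proves a general comparison theorem. Section 4 describes Falk's setting. In Section 5 we construct the comparison control and prove the estimate. Section 6 discusses the hypotheses and the constant.

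## 2. FORMULATION OF THE PROBLEM

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $T,T_h$ be bounded linear operators on $H$, let $f,Z_d\in H$ and $\nu>0$, and put
$$y(v)=T(f+v),\qquad y^h(v)=T_h(f+v).$$
Let $K$ and $K_k$ be nonempty closed convex subsets of $H$. Neither is assumed to contain the other.

*Problem* $(P)$. Find $u\in K$ minimizing $\|y(v)-Z_d\|^2+\nu\|v\|^2$ over $K$.

*Problem* $(P_k^h)$. Find $u_k^h\in K_k$ minimizing $\|y^h(v)-Z_d\|^2+\nu\|v\|^2$ over $K_k$.

Both functionals are continuous, coercive and strictly convex, so each problem has exactly one solution. Define the residual and the adjoint state by
$$r=y(u)-Z_d,\qquad p=T^*r.$$
Differentiating along segments issuing from the minimizers gives
$$(\nu u+p,\;v-u)\ge0\qquad\forall v\in K,\tag{1}$$
$$\nu(u_k^h,\;v-u_k^h)+\big(y^h(u_k^h)-Z_d,\;T_h(v-u_k^h)\big)\ge0\qquad\forall v\in K_k.\tag{2}$$

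## 3. A COMPARISON THEOREM

Suppose that (1) can be solved on $K_k$ with the same $p$. Its solution then controls the whole error.

**THEOREM 1.** *Let $w\in K_k$ satisfy*
$$(\nu w+p,\;v-w)\ge0\qquad\forall v\in K_k.\tag{3}$$
*Then*
$$\frac\nu2\|u-u_k^h\|^2+\|y(u)-y^h(u_k^h)\|^2\le\nu\|u-w\|^2+\|y(u)-y^h(w)\|^2+\frac1\nu\|T-T_h\|^2\|r\|^2.\tag{4}$$

*Proof.* Put $e=u_k^h-w$ and $d=y(u)-y^h(u_k^h)$, so that $y^h(u_k^h)-Z_d=r-d$. Take $v=w$ in (2) and $v=u_k^h$ in (3), and add. This gives
$$\nu\|e\|^2\le(r,(T-T_h)e)+(d,T_he).$$
Since $d+T_he=y(u)-y^h(w)$, we have $\|d\|^2+2(d,T_he)\le\|y(u)-y^h(w)\|^2$. Hence
$$2\nu\|e\|^2+\|d\|^2\le\|y(u)-y^h(w)\|^2+2(r,(T-T_h)e).\tag{5}$$
The last term is at most $\nu\|e\|^2+\nu^{-1}\|T-T_h\|^2\|r\|^2$. Finally, $\frac12\|u-u_k^h\|^2\le\|e\|^2+\|u-w\|^2$, and (4) follows. ∎

## 4. THE DIRICHLET PROBLEM AND THE CONVEX SETS

From now on $H=L^2(\Omega)$, where $\Omega\subset\mathbb R^N$ is a bounded domain with $C^\infty$ boundary. We write $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. The setting is that of [5, Sections 4–6].

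*The control equation.* Let $A$ be a second order uniformly elliptic operator with coefficients in $C^\infty(\bar\Omega)$, whose homogeneous Dirichlet problem has no nonzero solution in $C^\infty(\bar\Omega)$. We use the following standard consequence of elliptic regularity and the Fredholm alternative [4, Sections 6.2.3 and 6.3.2]. For each $g\in L^2(\Omega)$, the equations $Ay=g$ and $A^*z=g$ have unique weak solutions in $H_0^1(\Omega)$, with norms bounded by a constant times $\|g\|$.

Let $Tg=y$. Testing each equation with the solution of the other shows that $T^*$ is the solution operator for $A^*$. Thus
$$\|Tg\|_1\le c_0\|g\|,\qquad\|T^*g\|_1\le c_0\|g\|\qquad\forall g\in L^2(\Omega).\tag{6}$$

*The cells.* For $0<k<1$, let $\Omega$ be partitioned, up to a null set, into finitely many domains $\Omega_k^j$. Let $S_k$ be the space of functions constant on each cell. Let $P$ be the orthogonal projection onto $S_k$, which replaces a function by its average on each cell. Falk's condition (iii) is that $\|\phi-P\phi\|_{L^2(\Omega_k^j)}\le c_1k\|\phi\|_{H^1(\Omega_k^j)}$, with $c_1$ independent of $j$, $k$ and $\phi$. We need only its summed form,
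$$\|\phi-P\phi\|\le c_1k\|\phi\|_1\qquad\forall\phi\in H^1(\Omega).\tag{7}$$

*The convex sets.* Given $\xi_0,\xi_1\in H^1(\Omega)$ with $\xi_0\le\xi_1$ a.e., let
$$K=\{v\in L^2(\Omega):\xi_0\le v\le\xi_1\text{ a.e.}\},\qquad K_k=\{v\in S_k:P\xi_0\le v\le P\xi_1\}.$$
Averaging preserves order, so $P\xi_0\le P\xi_1$ and $K_k$ is nonempty.

*The approximate states.* For $0<h<1$, let $T_h$ be the solution operator of a linear method, for instance a Rayleigh–Ritz–Galerkin projection. We assume Falk's estimate (14), that is,
$$\|(T-T_h)g\|\le c_2h^\gamma\|g\|\qquad\forall g\in L^2(\Omega),\tag{8}$$
with $\gamma>0$ and $c_2$ independent of $h$. By linearity, $y^h(v)=T_h(f+v)$ agrees on $S_k$ with the state that Falk defines by superposition. A weaker form of this assumption is treated in Section 6.

## 5. CONSTRUCTION OF THE COMPARISON CONTROL AND THE ERROR ESTIMATE

**THEOREM 2.** *In the setting of Section 4, let $f,Z_d\in L^2(\Omega)$. Then*
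$$\frac\nu2\|u-u_k^h\|^2+\|y(u)-y^h(u_k^h)\|^2\le C\,(k^2+h^{2\gamma}),\tag{9}$$
*where $C$ depends only on $\nu,c_0,c_1,c_2,\|f\|,\|Z_d\|,\|\xi_0\|_1$ and $\|\xi_1\|_1$.*

Since $h^{2\gamma}\le h^\gamma$, this contains [5, Theorem 2].

For real numbers $a\le b$ and $t$, let $m(a,t,b)=\max\{a,\min\{t,b\}\}$. This median lies in $[a,b]$ and has two elementary properties:
$$\big(m(a,t,b)-t\big)\big(s-m(a,t,b)\big)\ge0\qquad\forall s\in[a,b],\tag{10}$$
$$|m(a,t,b)-m(a',t',b')|\le\max\{|a-a'|,\,|t-t'|,\,|b-b'|\}.\tag{11}$$
In (10), both factors are nonnegative if $t<a$, both are nonpositive if $t>b$, and otherwise the first vanishes. Inequality (11) holds because a maximum or a minimum changes by no more than the largest change in its arguments.

**LEMMA 3.** *Let $q=-p/\nu$, and define pointwise*
$$w=m(P\xi_0,\,Pq,\,P\xi_1).$$
*Then $w\in K_k$, $w$ satisfies* (3), *and*
$$\|u-w\|^2\le\|\xi_0-P\xi_0\|^2+\|q-Pq\|^2+\|\xi_1-P\xi_1\|^2.\tag{12}$$

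*Proof.* Clearly $w\in K_k$. If $v\in K_k$, then $v-w\in S_k$, so (10) gives
$$(\nu w+p,\;v-w)=\nu(w-Pq,\;v-w)\ge0.$$
This is (3).

Next let $\bar u=m(\xi_0,q,\xi_1)\in K$. We have $(\bar u-q,u-\bar u)\ge0$ by (10), and $(u-q,\bar u-u)\ge0$ by (1). Adding gives $-\|u-\bar u\|^2\ge0$, so $u=m(\xi_0,q,\xi_1)$. Now apply (11) to $u-w$ at almost every point, square, and integrate. ∎

*Proof (Theorem 2).* Let $C$ denote constants with the stated dependence, and take $w$ from Lemma 3. Every element of $K$ or $K_k$ has norm at most $\|\xi_0\|+\|\xi_1\|$. Hence $\|f+w\|\le C$, and (6) gives $\|r\|\le C$ and $\|q\|_1\le C$. By (12) and (7),
$$\|u-w\|\le Ck.$$
By (6) and (8),
$$\|y(u)-y^h(w)\|\le\|T(u-w)\|+\|y(w)-y^h(w)\|\le C(k+h^\gamma).$$
Inserting these bounds and $\|T-T_h\|\le c_2h^\gamma$ into (4) gives (9). ∎

## 6. DISCUSSION OF THE ESTIMATE

*The power of $h$.* In [5, Section 7], the term $h^\gamma$ is improved to $h^{2\gamma}$ under additional regularity of the data and a negative norm estimate for the method. Theorem 2 requires neither. The two sources of error are balanced when $k=h^\gamma$.

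*A weaker assumption on the method.* Falk's proof uses only that $y^h$ is affine on $S_k$ and that
$$\|y(v)-y^h(v)\|\le c_2h^\gamma\|f+v\|\qquad\forall v\in K_k.$$
Our proof gives his estimate under this assumption as well. Let $T_h$ denote the linear part of $y^h$ on $S_k$. Then (2), (5), Lemma 3 and the bounds on $\|u-w\|$ and $\|y(u)-y^h(w)\|$ are unchanged. Moreover,
$$(T-T_h)e=[y(u_k^h)-y^h(u_k^h)]-[y(w)-y^h(w)]$$
has norm at most $Ch^\gamma$. Hence (5) bounds the left side of (9) by $C(k^2+h^\gamma)$.

*The constant.* The statement in [5] lists only $f,\xi_0,\xi_1$ as the data on which $C$ depends. The remaining quantities must be regarded as fixed, since the constant obtained there involves $\nu$ and $\|y(u)-Z_d\|$.

The dependence on $Z_d$ cannot be removed. Take $f=0$, $\xi_0=-1$ and $\xi_1=1$. Given $k$, choose $u\in C_0^\infty(\Omega)$ with $|u|\le1$, $Pu=0$ and $\|u\|^2\ge|\Omega|/2$, and put $Z_d=Tu+\nu A^*u$. Then $\nu u+p=0$, so $u$ is optimal by convexity. Since $u$ is orthogonal to $S_k$, we have $\|u-u_k^h\|^2\ge|\Omega|/2$, however small $h$ and $k$ are.

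## REFERENCES

1. N. Arada, E. Casas, and F. Tröltzsch, Error estimates for the numerical approximation of a semilinear elliptic control problem, *Comput. Optim. Appl.* **23** (2002), 201–229.
2. N. Behringer, D. Meidner, and B. Vexler, Finite element error estimates for optimal control problems with pointwise tracking, arXiv:1802.02918, 2018.
3. S. C. Brenner, J. C. Garay, and L.-Y. Sung, A multiscale finite element method for an elliptic distributed optimal control problem with rough coefficients and control constraints, *J. Sci. Comput.* **100** (2024).
4. L. C. Evans, "Partial Differential Equations," 2nd ed., American Mathematical Society, Providence, 2010.
5. R. S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, *J. Math. Anal. Appl.* **44** (1973), 28–47.
6. M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.* **30** (2005), 45–61.
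7. S. Jeong and S. Lee, A monolithic discontinuous Galerkin framework for Darcy optimal control with Radon-measure tracking and pointwise control constraints, arXiv:2609.30707, 2026.
8. J. L. Lions, "Contrôle Optimal de Systèmes Gouvernés par des Équations aux Dérivées Partielles," Dunod, Paris, 1968.
9. C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.* **43** (2004), 970–985.
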